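# Preserving Personalized PageRank in Near-Linear Size for Minor-Free Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Any $k$ nodes of a directed graph can be joined, together with a sink, into a small graph that has the same Personalized PageRank Values (PPVs) among them. That graph may have $k^2$ edges. We determine for which graph classes a small error removes this quadratic cost. For every weighted directed graph that excludes a fixed minor, we construct a weighted graph, with auxiliary nodes and $O(k\varepsilon^{-4}\log^{15}(k/\varepsilon\delta))$ edges, that preserves each PPV $p_i(j)$ among the $k$ nodes up to $\varepsilon p_i(j)+\delta p_j(j)$. The size is independent of the number of nodes, the edge weights and the restart probability. Conversely, every class that excludes no minor has instances needing $\Omega(k^2/\log k)$ edges for $\varepsilon=1/4$ and $\delta=1/(8k)$. For $\delta=0$ the same lower bound holds on planar graphs. The construction uses loop-erased random walks in place of separators.

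## 1. Introduction

Suppose we want to run a random-walk algorithm many times on a set $S$ of $k$ nodes inside a very large directed graph $G$. It would be convenient to replace $G$ by a small graph on which the walk behaves in the same way. Vattani, Chakrabarti and Gurevich (2011) showed that this is always possible: eliminating the nodes outside $S$ gives a graph on $S$ and one sink with exactly the same PPVs. The result is usually dense, even when $G$ is planar, so they discard its light edges. Their bound on the resulting error is additive, is averaged over $S$, and deteriorates as the restart probability $\alpha$ decreases.

This leaves open when a sample can be both sparse and faithful.

**The Guarantee.** Most PPVs are small. In a sample of $k$ nodes, the average PPV is at most $1/k$. Ranking compares such values with each other, and clustering adds up many of them, so both call for small *relative* error. We ask for a graph $H$ containing $S$ such that, with the same $\alpha$,

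$$|p^H_i(j)-p^G_i(j)|\le \varepsilon\,p^G_i(j)+\delta\,p^G_j(j)\qquad\text{for all } i,j\in S. \tag{1}$$

We call $H$ an *$(\varepsilon,\delta)$-preserver*. It may be weighted and may have auxiliary nodes. Its size should depend only logarithmically on $1/\delta$. Taking $\delta=\varepsilon/k$ then preserves every PPV vector on $S$ to within $2\varepsilon$ in $\ell_1$.

**The Obstruction.** Dense graphs cannot be compressed in this sense, and neither can sparse graphs that route a dense graph between the nodes of $S$. We measure this by the *rooted density* $d(G,S)$, the largest edge density of a minor of $G$ rooted at $S$ (see Section 3). It is at most 3 for planar graphs and bounded for every class that excludes a minor. We show that this is the only obstruction.

**Results.** We prove the following.

(1) If a graph has a rooted minor with $k$ nodes and $e$ edges, then for some weights and some $\alpha$ every $(1/4,1/(8k))$-preserver of its roots has $\Omega(e/\log k)$ edges. With $\delta=0$, planar graphs already need $\Omega(k^2/\log k)$ edges (Section 4).

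(2) For every weighted directed graph, every $S$ and every $\alpha$, there is an $(\varepsilon,\delta)$-preserver with $O(d^2k\varepsilon^{-4}\log^{15}(k/\varepsilon\delta))$ edges, where $d=d(G,S)$ (Section 5). This is the main result.

(3) The main tool is a sparse nonnegative factorization of the matrix of walk weights. It has small relative error on all entries above a threshold, and near-linear size when $d$ is bounded (Section 5.1).

(4) The same construction approximately preserves global PageRank on $S$. Results (1) and (2) also give a dichotomy for graph classes (Section 5.3).

To our knowledge, no subquadratic bound for (1) that is uniform in $\alpha$ and in the size of $G$ was previously known, even for planar directed graphs with $\delta=1/\mathrm{poly}(k)$.

## 2. Related Work

The construction of Vattani et al. (2011) is a Schur complement. For undirected graphs, Schur complements have spectral sparsifiers with $O(k/\varepsilon^2)$ edges (Batson et al., 2012), and near-linear ones that are minors of $G$ (Li & Schild, 2018). Cohen et al. (2017) extended spectral sparsification to directed graphs. They scale by the stationary distribution and preserve in- and out-degrees, and we borrow both devices in Section 5.2. These results hold for all graphs and control energy norms. Theorem 1 shows that no such general result can give (1).

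Jeh and Widom (2003) store PPVs by decomposing walks at hub nodes. Sarlós et al. (2006) give summaries whose size is polynomial in the inverse of the additive error. Nested dissection (Lipton et al., 1979) factors planar linear systems exactly, but its size grows with the whole graph.

For distances and reachability, much is known. Thorup (2004) separates planar digraphs by paths and stores a few portals for each node on each path. Abraham and Gavoille (2006) extend path separators to undirected minor-free graphs, and a recent preprint (arXiv:2612.36862) extends Thorup's reachability oracle to minor-free digraphs. Chang et al. (2022) give almost-linear distance emulators for undirected planar graphs. Goranci et al. (2020) study minors that preserve reachability. Our use of paths and portals follows Thorup in spirit. A PPV, however, is a sum over all walks, so every walk must be counted exactly once and cannot be replaced by a better one.

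Lemma 5 is an unbalanced version of the crossing lemma (Ajtai et al., 1982; Leighton, 1983), in the form for excluded minors due to Biswal, Lee and Rao (2010). We also use the transition law of loop-erased walk (Lawler, 1987) and Wilson's (1996) theorem. The supermartingale in Lemma 7 is an analogue of the observable of Lawler, Schramm and Werner (2004).

## 3. Preliminaries

Let $G=(V,w)$ be a directed graph on $n$ nodes whose outgoing weights sum to 1 at each node. Self-loops are allowed. Fix $0<\alpha<1$ and put $\lambda=1-\alpha$. The *weight* of a walk is the product of $\lambda w(u,v)$ over its steps. The PPV $p_i(j)$ is $\alpha$ times the total weight of the walks from $i$ to $j$. Cutting a walk at its first visit to $j$ shows that $p_i(j)\le p_j(j)\le 1$.

Let $S\subseteq V$ with $|S|=k\ge2$. For $u,v\in S$, let $T(u,v)$ be the total weight of the walks of positive length from $u$ to $v$ with no interior node in $S$. We call $T$ the *node-removal matrix*. Its row sums are at most $\lambda$. Cutting walks at their visits to $S$ gives

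$$p_i(j)=\alpha\,(I-T)^{-1}(i,j),\qquad i,j\in S. \tag{2}$$

The exact construction of Vattani et al. has edge weights $T/\lambda$.

Minors always refer to the underlying simple undirected graph. A minor is *rooted at $S$* if each of its disjoint connected branch sets contains a node of $S$. We let $d(G,S)$ be the least $d\ge1$ such that every simple minor rooted at $S$ has at most $d$ times as many edges as nodes. If $G$ has no $K_h$ minor, then $d(G,S)=O(h\sqrt{\log h})$ (Kostochka, 1984; Thomason, 1984).

Inequalities between matrices are entrywise. A *factorization* is a sum $\sum_z x_zy_z^{\mathsf T}$ with nonnegative vectors $x_z,y_z$. Its *size* is the total number of nonzero entries of these vectors.

## 4. Lower Bounds

We first show that both the density assumption and the term $\delta$ are needed.

**Theorem 1.** *Suppose an undirected graph has a minor with $k\ge 2$ nodes and $e$ edges, and let $S$ contain one node from each branch set. Then there are a restart probability and directed weights, supported on the edges and on self-loops, for which every $(1/4,1/(8k))$-preserver has $\Omega(e/\log k)$ edges.*

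**Theorem 2.** *For every $\alpha$ and every even $k$, there is a planar instance for which every $(1/4,0)$-preserver has $\Omega(k^2/\log k)$ edges.*

Both proofs use one count. Fix $\alpha$ and thresholds $\theta_{ij}$ for some set of pairs in $S$. Consider graphs $H\supseteq S$ with at most $m\le k^2$ edges. They have at most $m$ nodes, so there are $k^{O(m)}$ choices of the unweighted graph. For each choice, Cramer's rule shows that the sign of $p^H_i(j)-\theta_{ij}$ is the sign of a polynomial of degree at most $m$ in the weights. By Warren (1968), $s\ge m$ polynomials of degree at most $\Delta$ in $m$ variables have at most $(4\mathrm e\Delta s/m)^m$ strict sign patterns. So these graphs realize only $k^{O(m)}$ strict sign patterns.

*Proof of Theorem 1.* Take a bipartite subgraph of the minor with at least $e/2$ edges, and choose any subset of its edges. Fix a spanning tree in each branch set. From each left root $i$, send one unit of flow for each chosen edge $ij$. It travels along the tree of $i$, across an edge joining the two branch sets, and along the tree of $j$ to the root $j$. Normalize the outgoing flow at each node to obtain the weights, and give a self-loop to each node without outgoing flow.

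With $\alpha=1/(2n)$ we have $p_i(j)\ge 1/(2k)$ for chosen edges and $p_i(j)=0$ for the others. In a preserver these values are at least $1/(4k)$ and at most $1/(8k)$, respectively. Hence $2^{e/2}$ sign patterns must be realized. ∎

*Proof of Theorem 2.* Take an $r\times r$ grid and a small $x>0$. The edge $(a,b)\to(a+1,b)$ has weight $1/3$, and the edge $(a,b-1)\to(a,b)$ has weight $x^a/3$. For arbitrary bits $\sigma_{ab}$, the diagonal $(a,b-1)\to(a+1,b)$ has weight $\sigma_{ab}\lambda x^a/9$. Each node sends its remaining weight to its own pendant absorbing node. Let $S$ consist of the nodes $(a,1)$ with $a<r$ and $(r,b)$ with $b>1$.

As $x\to0$, the dominant walks from $(a,1)$ to $(r,b)$ make all their rightward steps from row $a$. The PPV is therefore
$$c_{ab}\,(1+\sigma_{ab})\,x^{a(b-1)}(1+O(x)),$$
where $c_{ab}>0$ does not depend on the bits. For small $x$, relative error $1/4$ determines all $(r-1)^2=k^2/4$ bits through fixed thresholds. ∎

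## 5. Preserving PPV

Our main result matches Theorem 1, in edges per node, up to a square and logarithmic factors.

**Theorem 3.** *Let $G$ be a weighted directed graph, $S$ a set of $k$ nodes, and $d=d(G,S)$. For every $0<\alpha<1$ and $0<\varepsilon,\delta<1/2$, there is an $(\varepsilon,\delta)$-preserver with*
$$O\!\left(\frac{d^2k}{\varepsilon^4}\log^{15}\frac{k}{\varepsilon\delta}\right)$$
*edges. Its nodes are $S$, a sink, and auxiliary nodes adjacent only to $S$.*

The proof has two parts. Section 5.1 approximates matrices of walk weights by sparse factorizations, whose terms will become the auxiliary nodes. Section 5.2 adjusts such an approximation of $T$ so that its errors do not accumulate in (2).

### 5.1. Constructing a sparse factorization

A *network* is a directed graph with a nonnegative weight matrix $W$ of spectral radius less than 1. It has a set $A$ of *sources*, without incoming edges, and a disjoint set $B$ of *targets*, without outgoing edges. These are its *terminals*, and a *pair* is an element of $A\times B$.

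Let $F(x,y)$ be the total $W$-weight of the walks from $x$ to $y$, including the empty walk when $x=y$. In this subsection $k=|A|+|B|$, and $d$ is an upper bound on the density rooted at $A\cup B$.

**Theorem 4.** *Suppose $F(i,j)\le1$ for all pairs, and let $0<\varepsilon,\delta<1/2$. There is a factorization $\hat F$ on $A\times B$ of size $O(d^2k\varepsilon^{-4}\log^9(k/\varepsilon\delta))$ such that $\hat F\le F$, and $\hat F(i,j)\ge(1-\varepsilon)F(i,j)$ whenever $F(i,j)\ge\delta$.*

Put $\tau=(\varepsilon\delta/Ck)^4$ for a large constant $C$, and $\Lambda=\ln(1/\tau)$. A pair is *live* if $F(i,j)\ge\tau$. The *degree* of a terminal is the number of live pairs containing it. The *walk* of a live pair is a random walk from $i$ to $j$, drawn with probability proportional to its weight. The *path* of the pair is the chronological loop erasure of this walk.

For a node set $Q$, let $F_Q(i,j)$ be the weight of the walks from $i$ to $j$ that meet $Q$. Deleting $Q$ turns $F$ into $F-F_Q$.

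Algorithm 1 repeatedly draws the path $Q$ of a live pair, records an approximation of $F_Q$, and deletes $Q$. Bounded density forces $Q$ to intercept many other walks, while the cost of recording them is only proportional to the largest degree.

> **Algorithm 1** PathRemoval
>
> **Input:** a network. **Output:** a random factorization $\hat F\le F$.
> Liveness, degrees and $E$ always refer to the current network.
>
> 1. Set $\hat F=0$.
> 2. For $D=2^{\lceil\log_2k\rceil},\dots,2,1$, run the following *phase* first for the targets and then for the sources.
>    - Call a terminal of the current side *heavy* if its degree exceeds $D/2$. Let $E$ be the set of live pairs containing a heavy terminal.
>    - While $|E|\ge 8dk$: draw the path $Q$ of a uniformly random pair in $E$, add the factorization $\hat F_Q$ of Lemma 7 to $\hat F$, and delete the nodes of $Q$.
>    - For each remaining heavy terminal: add its live entries to $\hat F$ as one rank-one term, and delete it.

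All degrees are at most $D$ during the phases with parameter $D$, and no live pair remains at the end. Theorem 4 follows from three lemmas about a single step. Each assumes that all degrees are at most $D$.

**Lemma 5.** *Let $E$ be a set of at least $8dk$ live pairs that uses at most $2|E|/D$ terminals on one of the two sides. If $Q$ is the path of a uniformly random pair in $E$, then*
$$\mathbb E\sum_{e\in E}\frac{F_Q(e)}{F(e)}\ \ge\ \frac{|E|\,D}{32d^2k}.$$

*Proof.* Fix a target $j$. The walks to $j$ are trajectories of one Markov chain, with transitions $W(u,v)F(v,j)/F(u,j)$. By Wilson's theorem there is a random tree directed toward $j$ in which the branch from each node is distributed as the loop erasure of this chain. Draw these trees independently for different targets. This gives a path $\gamma_e$ for every $e\in E$, and two paths to the same target coincide once they meet.

Say that two pairs *cross* if they have different sources, different targets, and intersecting paths. We claim that a set of pairs without crossings is the edge set of a rooted minor.

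Call a node of $\gamma_{ij}$ *late* if it is $j$ or lies on another path of the set with target $j$. Otherwise call it *early*. The late nodes form a final segment of $\gamma_{ij}$, and $i$ is early. A late node other than $j$ lies on two paths to $j$ with different sources. A path through it with another target would cross one of them. Hence every path through a late node of $\gamma_{ij}$ has target $j$, and the node is late on all of them. Any other path through an early node of $\gamma_{ij}$ has a different target, and so has source $i$.

Assign the early nodes to their source and the late nodes to their target. The resulting sets are disjoint and connected, and the sets of $i$ and $j$ are adjacent along $\gamma_{ij}$. This proves the claim.

Let $X$ be the expected number of crossings in $E$. On the side with at most $2|E|/D$ terminals used by $E$, keep each of them with probability $q=4dk/|E|$. On the other side, keep each terminal with probability $p=8d/D$. Both numbers are at most 1, since $8dk\le|E|\le kD$. Among the pairs with both ends kept, discard one from each crossing. The claim gives
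$$pq|E|-p^2q^2X\ \le\ d\left(pk+\frac{2q|E|}{D}\right)=\frac{pq|E|}2 .$$
Thus $X\ge|E|^2D/(64d^2k)$.

Pairs that can cross have independent paths, and a walk contains its loop erasure. So the expectation in the lemma is at least $2X/|E|$. ∎

Let $s=\lceil\log_2(k/\tau^2)\rceil=O(\Lambda)$. Call a terminal *touched* if its row or column of $F_Q$, restricted to $A\times B$, has sum at least $2ks\tau$.

**Lemma 6.** *Let $Q$ be the path of a live pair $(i_0,j_0)$. With probability at least $1-2\tau$, at most $sD$ sources and at most $sD$ targets are touched.*

*Proof.* Put $f(v)=\sum_{j\in B}F(v,j)$. Call a target $j$ a *witness* for $v$ if $F(v,j)\ge f(v)/2k$. Every node has a witness.

Consider the chain with transitions $W(u,v)f(v)/f(u)$. From $v$ it ends at $j$ with probability $F(v,j)/f(v)$. For each $j$, the probability that it visits a node not witnessed by $j$ and then ends at $j$ is at most $1/2k$. So from any start, with probability at least $1/2$, its final target witnesses every node that it visits.

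Start the chain at $i_0$ and cut its trajectory greedily into segments that have a common witness. By the strong Markov property, there are more than $s$ segments with probability at most $2^{-s}$. The chain ends at $j_0$ with probability at least $\tau/k$, and conditioned on this it is the walk of $(i_0,j_0)$. Therefore, except with probability $\tau$, we can partition $Q$ into at most $s$ groups, each with a common witness.

Let $\nu_i(v)$ be the weight of the walks from $i$ that end on first reaching $Q$, at $v$. The row sum of $i$ in $F_Q$ is $\sum_{v\in Q}\nu_i(v)f(v)$. A group with witness $j$ contributes at most $2kF(i,j)$ to this sum. A touched source therefore forms a live pair with one of the $s$ witnesses, and there are at most $sD$ such sources.

For the targets, apply the same argument to the reversed network and the reversed walk, whose nodes also contain $Q$. ∎

**Lemma 7.** *Let $Q$ be the path of a live pair $(i_0,j_0)$. From $Q$ one can construct a factorization $\hat F_Q\le F_Q$ of size $O(D\Lambda^5/\varepsilon^3)$ such that, for every pair,*
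$$\mathbb E\,[F_Q(i,j)-\hat F_Q(i,j)]\le3\varepsilon\,\mathbb E F_Q(i,j)+O(k\Lambda\tau).$$

*Proof.* Write $Q=(q_0,\dots,q_\ell)$. Let $F_t$ denote walk weights after deleting $q_0,\dots,q_{t-1}$. In that network, let $a_i(t)$ be the weight of the walks from $i$ that end on first reaching $q_t$. Put
$$u_i(t)=a_i(t)F_t(q_t,j_0),\qquad U_i(t)=\sum_{t'\le t}u_i(t'),\qquad M_j(t)=\frac{F_t(q_t,j)}{F_t(q_t,j_0)}.$$
These are determined by $q_0,\dots,q_t$. Classifying walks by the least $t$ for which they visit $q_t$ gives
$$F_Q(i,j)=\sum_{t=0}^{\ell}u_i(t)M_j(t). \tag{3}$$
In particular $U_i(\ell)=F_Q(i,j_0)\le1$.

*Two supermartingales.* The node $q_{t+1}$ is the one following the last visit of the walk to $q_t$. Hence, for $t<\ell$,
$$\Pr[q_{t+1}=v\mid q_0,\dots,q_t]=\frac{F_t(q_t,q_t)\,W(q_t,v)\,F_{t+1}(v,j_0)}{F_t(q_t,j_0)}.$$
For every target $j$, the same last-visit decomposition gives
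$$F_t(q_t,j)=F_t(q_t,q_t)\sum_vW(q_t,v)F_{t+1}(v,j).$$
So $M_j$ is a nonnegative supermartingale, and $M_j(0)\le1/\tau$.

The process $U_i(t)M_j(t)-\sum_{t'\le t}u_i(t')M_j(t')$ starts at 0 and has increments $U_i(t-1)(M_j(t)-M_j(t-1))$. It is therefore a supermartingale too. Let $Z=\max_tU_i(t)M_j(t)$. Stopping when $U_iM_j$ first reaches $x$, and using (3), gives
$$\Pr[Z\ge x]\le \mathbb EF_Q(i,j)/x. \tag{4}$$

*Breakpoints of a target.* Put $t_0=0$. Let $t_{r+1}$ be the first time after $t_r$ at which $M_j+\tau$ differs from its value at $t_r$ by a factor of at least $\mathrm e^{\varepsilon}$. The times $t_1,t_2,\dots$ are the *breakpoints* of $j$.

If $|\ln z|\ge\varepsilon$, then $\sqrt z\le(1+z)/(2\cosh(\varepsilon/2))$. By optional stopping, the quantity $\mathbb E[\sqrt{M_j(t_r)+\tau};\,t_r\text{ exists}]$ thus decreases by a factor of at least $\cosh(\varepsilon/2)\ge \mathrm e^{\varepsilon^2/9}$ with each $r$. It starts below $\sqrt{2/\tau}$ and is at least $\sqrt\tau\Pr[t_r\text{ exists}]$. So, except with probability $\tau$, the target $j$ has fewer than $R=\lceil27\Lambda/\varepsilon^2\rceil$ breakpoints.

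*Marks of a source.* Put $\zeta=\varepsilon/(4\Lambda R)$ and $U_i(-1)=0$. A time $t$ is a *mark* of $i$ if $U_i(t-1)<\tau^3(1+\zeta)^r\le U_i(t)$ for some integer $r\ge0$. A source has $O(\Lambda/\zeta)=O(\Lambda^3/\varepsilon^3)$ marks.

A *run* of $i$ is a maximal interval of times without marks. A run following a mark $t$ has total $u_i$-mass at most $\zeta U_i(t)$. A run that follows no mark has mass less than $\tau^3$.

*The factorization.* If the event of Lemma 6 fails, put $\hat F_Q=0$. Otherwise keep the touched sources, and keep the touched targets that have fewer than $R$ breakpoints.

Partition $\{0,\dots,\ell\}$ into *atoms*. Each mark or breakpoint of a kept terminal is an atom, and so is each maximal interval of the remaining times. Build a balanced binary tree on the atoms, in order. Its depth is $O(\Lambda)$, and each of its nodes is an interval $I$. Call $I$ *calm* for $j$ if it is an atom or contains no breakpoint of $j$. For kept terminals, set

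- $x_I(i)=\sum_{t\in I}u_i(t)$ if $I$ is the root or the parent of $I$ contains a mark of $i$;
- $y_I(j)=\min_{t\in I}M_j(t)$ if $I$ is a maximal calm node for $j$.

All other entries are zero. Let $\hat F_Q=\sum_Ix_Iy_I^{\mathsf T}$. Each of the at most $2sD$ kept terminals has $O(\Lambda^4/\varepsilon^3)$ nonzero entries, which gives the size bound. The maximal calm nodes of $j$ partition the times, so (3) gives $\hat F_Q\le F_Q$.

*The error.* Fix $(i,j)$. The error is always at most 1. The failure of Lemma 6 and an excess of breakpoints thus contribute at most $3\tau$ in expectation. If $i$ or $j$ is not touched, the error is less than $2ks\tau$.

Suppose both are kept. On a calm node, $\min_IM_j\ge \mathrm e^{-2\varepsilon}M_j(t)-\tau$ for all $t\in I$. Replacing $M_j$ by these minima loses at most $2\varepsilon F_Q(i,j)+\tau$.

The remaining loss comes from maximal calm nodes whose parent contains no mark of $i$. Such a parent contains a breakpoint of $j$, so these nodes lie in at most $R$ runs of $i$. Their contribution to (3) is at most
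$$\min\{1,\ \tau^3\max_tM_j(t)\}+\min\{F_Q(i,j),\ \zeta RZ\}.$$
The first term has expectation at most $2\tau$, because $\Pr[\max_t M_j(t)>\tau^{-2}]\le\tau$.

For the second term, let $\mu=\mathbb EF_Q(i,j)$ and $c=\zeta R=\varepsilon/(4\Lambda)$. If $\mu<\tau$, its expectation is less than $\tau$. Otherwise (4) bounds its expectation by
$$\int_0^1\min\{1,c\mu/x\}\,dx=c\mu\ln\frac{\mathrm e}{c\mu}\le4\Lambda c\mu=\varepsilon\mu.\qquad∎$$

*Proof of Theorem 4.* Fix a phase and let $\Phi=\sum_{e\in E}(1+\ln(F(e)/\tau))$. Then $|E|\le\Phi\le2\Lambda|E|$.

The set $E$ only shrinks. When $Q$ is deleted, a pair that stays in $E$ lowers $\Phi$ by at least $F_Q(e)/F(e)$, and a pair that leaves lowers it by at least 1. There are at most $2|E|/D$ heavy terminals, so Lemma 5 applies. Hence each iteration lowers $\ln(1+\Phi)$ by $\Omega(D/(d^2k\Lambda))$ in expectation. Initially $\ln(1+\Phi)=O(\Lambda)$, so the expected number of iterations is $O(d^2k\Lambda^2/D)$.

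The last step of the phase adds size at most $2|E|<16dk$. There are $O(\Lambda)$ phases. By Lemma 7, the expected size of $\hat F$ is $O(d^2k\Lambda^8/\varepsilon^3)$.

The matrices $F_Q$ of all iterations sum to at most $F$. There are at most $k$ iterations, since each deletes two terminals. Outside these iterations a pair loses less than $\tau$. So $\hat F\le F$, and
$$\mathbb E[F(i,j)-\hat F(i,j)]\le3\varepsilon F(i,j)+O(k^2\Lambda\tau)\le3\varepsilon F(i,j)+\varepsilon\delta .$$

For a pair with $F(i,j)\ge\delta$, the relative loss thus lies in $[0,1]$ and has mean at most $4\varepsilon$. Average $O(\varepsilon^{-1}\log k)$ independent outputs. By the Chernoff bound, all these relative losses are then at most $8\varepsilon$ with probability at least $3/4$. By Markov's inequality, the total size is at most twice its expectation with probability at least $1/2$. Replacing $\varepsilon$ by $\varepsilon/8$ finishes the proof. ∎

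### 5.2. Rounding the node-removal matrix

We return to $G$, $S$ and $T$. An approximation of $T$ is not yet enough. A walk may visit $S$ about $1/\alpha$ times, so a tiny entry can be decisive and a small bias can accumulate. Lemma 8 identifies entries that can be dropped, and Lemma 11 controls the bias.

Put $\Gamma=(I-T)^{-1}$ and $\pi(v)=\sum_{i\in S}\Gamma(i,v)$. As a row vector, $\pi$ satisfies $\pi T=\pi-\mathbf 1$. Also $1\le\pi(v)\le k\Gamma(v,v)$. Define the flows $\mu(u,v)=\pi(u)T(u,v)$.

Take a maximum spanning tree of the complete graph on $S$ with weights $\mu(u,v)+\mu(v,u)$. For $u\ne v$, let $\kappa(u,v)$ be the least weight on the tree path from $u$ to $v$. Maximality gives $\mu(u,v)\le\kappa(u,v)$.

**Lemma 8.** *Let $0<\xi\le1$. Obtain $\tilde T$ from $T$ by moving, for each $u\neq v$, an amount $0\le\Delta(u,v)\le T(u,v)$ from entry $(u,v)$ to entry $(u,u)$. Suppose $\pi(u)\Delta(u,v)\le\xi\kappa(u,v)/(4k^3)$. Then $\tilde\Gamma=(I-\tilde T)^{-1}$ satisfies $|\tilde\Gamma(i,j)-\Gamma(i,j)|\le\xi\pi(j)$.*

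*Proof.* Let $K(y,x)=\Gamma(y,x)/\pi(x)\in[0,1]$. We first show that
$$\kappa(u,v)\,|K(u,x)-K(v,x)|\le2k\qquad\text{for all }x\text{ and }u\ne v. \tag{5}$$

Add a node $\infty$, with $\mu(\infty,y)=1$ and $\mu(y,\infty)=\pi(y)(1-\sum_zT(y,z))$. This makes $\mu$ a circulation. Let $b=K(\cdot,x)$ and $b(\infty)=0$. For $y\in S$, the sum $\sum_z\mu(y,z)(b(y)-b(z))$ is 1 if $y=x$ and 0 otherwise.

Assume $\beta=b(u)-b(v)>0$. Let $f$ be $b-b(v)$ truncated to $[0,\beta]$, so $f(\infty)=0$. Then $f=\varphi'(b)$ for a convex function $\varphi$ with 1-Lipschitz derivative, and therefore
$$f(y)(b(y)-b(z))\ge\varphi(b(y))-\varphi(b(z))+\tfrac12(f(y)-f(z))^2 .$$
Multiply by $\mu(y,z)$ and sum. The $\varphi$ terms cancel because $\mu$ is a circulation. Hence
$$\beta\ge f(x)\ge\tfrac12\sum_{y,z}\mu(y,z)(f(y)-f(z))^2\ge\frac{\kappa(u,v)\beta^2}{2k},$$
where the last step is Cauchy–Schwarz along the tree path. This proves (5).

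Now let $\tilde b=\tilde\Gamma(\cdot,j)/\pi(j)$ and $g_{uv}=\pi(u)\Delta(u,v)(\tilde b(u)-\tilde b(v))$. The equation for $\tilde b$ can be rewritten as
$$\tilde b=K(\cdot,j)+\sum_{u\ne v}g_{uv}K(\cdot,u).$$
Put $g=\sum|g_{uv}|$. By (5), $|g_{uv}|\le\xi(1+g)/(2k^2)$. So $g\le\xi(1+g)/2$, which gives $g\le\xi$. Since $0\le K\le1$, the lemma follows. ∎

The threshold in Lemma 8 varies from pair to pair. The next lemma lets us absorb it by rescaling rows or columns.

**Lemma 9.** *The ordered pairs of distinct nodes of $S$ can be partitioned into sets $A\times B$, with $\sum(|A|+|B|)=O(k\log^2k)$, such that on each set $\kappa(u,v)$ depends only on $u$ or only on $v$.*

*Proof.* Order $S$ by removing the lightest tree edge, ordering the two sides recursively, and concatenating them. Then $\kappa(u,v)$ is the minimum of $\kappa$ over the consecutive pairs from $u$ to $v$.

Split this order into halves $S_1,S_2$. On $S_1\times S_2$ we have $\kappa(u,v)=\min\{c(u),c(v)\}$ for a suitable function $c$ on $S_1\cup S_2$. Sort $S_1\cup S_2$ by $c$ and split this second order into halves. The pairs of $S_1\times S_2$ separated by the second split form two product sets of the required kind. Recursing within the halves of the second order covers $S_1\times S_2$ at cost $O(k\log k)$. Transposing covers $S_2\times S_1$. Finally, recurse within $S_1$ and $S_2$. ∎

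For a probability vector $y$ and a vector $b\ge0$, write $y[b]=\sum_vy(v)b(v)$ and $\mathrm{dev}_y(b)=\sum_vy(v)\,|b(v)-y[b]|$. Below, terms with $y[b]=0$ are read as zero. The next lemma bounds the total fluctuation along a walk in a way that does not involve its length.

**Lemma 10.** *Let $P\ge0$ have row sums less than 1, and suppose $P\ge\sum_zx_zy_z^{\mathsf T}$, where $x_z\ge0$ and each $y_z$ is a probability vector. Let $J=(I-P)^{-1}$, $g=J(i,\cdot)$ and $b=J(\cdot,j)$, and assume $J(i,j)>0$. Then*
$$\sum_z\langle g,x_z\rangle\,\frac{\mathrm{dev}_{y_z}(b)^2}{y_z[b]}\le2J(i,j)\ln\frac{\mathrm e\,J(j,j)}{J(i,j)}.$$

*Proof.* Let $\varphi(x)=x\ln(x/b(j))$, which is convex with $\varphi(0)=0$. Put $\mathcal E_z=y_z[\varphi(b)]-\varphi(y_z[b])$. Pinsker's inequality gives $\mathcal E_z\ge\mathrm{dev}_{y_z}(b)^2/(2y_z[b])$.

Apply Jensen's inequality to row $u$ of $P$, placing its missing mass at the value 0. This gives
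$$(P\varphi(b))(u)\ge\varphi((Pb)(u))+\sum_zx_z(u)\mathcal E_z .$$
We have $(Pb)(u)=b(u)$ for $u\ne j$. At $j$ we have $\varphi((Pb)(j))=\varphi(b(j)-1)\ge-1$ and $\varphi(b(j))=0$. Since $g(I-P)$ is the $i$-th unit vector,
$$-\varphi(b(i))=\sum_ug(u)\big[(P\varphi(b))(u)-\varphi(b(u))\big]\ge\sum_z\langle g,x_z\rangle\mathcal E_z-g(j).$$
Finally, $b(i)=g(j)=J(i,j)$. ∎

We now replace blocks that are nearly of rank one by blocks of rank exactly one, keeping their incoming and outgoing flows.

**Lemma 11.** *Let $0<\varepsilon,\xi<1/2$ and $\eta=\varepsilon/(100\ln(\mathrm e/\xi))$. Suppose $\tilde T=T_0+\sum_zT_z$ has row sums less than 1, where $T_0\geq 0$ and each $T_z$ is nonzero and satisfies*
$$x_zy_z^{\mathsf T}\le T_z\le x_zy_z^{\mathsf T}/(1-\eta)$$
*for nonnegative vectors $x_z,y_z$. Let $\tilde\pi$ be the vector of column sums of $\tilde\Gamma=(I-\tilde T)^{-1}$. Let $T'_z$ be the rank-one matrix with the same row sums as $T_z$ and with $\tilde\pi T'_z=\tilde\pi T_z$. Then $T'=T_0+\sum_zT'_z$ and $\Gamma'=(I-T')^{-1}$ satisfy*
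$$|\Gamma'(i,j)-\tilde\Gamma(i,j)|\le\varepsilon\tilde\Gamma(i,j)+2\xi\tilde\pi(j).$$

*Proof.* Let $\mu_z(u,v)=\tilde\pi(u)T_z(u,v)$ have total mass $m_z$ and normalized marginals $\rho_z$ and $\sigma_z$. Then
$$\tilde\pi(u)T'_z(u,v)=m_z\rho_z(u)\sigma_z(v).$$
The hypothesis gives $(1-\eta)^2T'_z\le T_z\le(1-\eta)^{-2}T'_z$. In particular $|T_z-T'_z|\le3\eta T'_z$ and $T_z\ge T'_z/2$.

For $0\le t\le1$, let $P=(1-t)\tilde T+tT'$ and $J=(I-P)^{-1}$. The row sums of $P$, its support, and the vector $\tilde\pi P=\tilde\pi-\mathbf 1$ do not depend on $t$. So the column sums of $J$ are always $\tilde\pi$, and we may assume $J(i,j)>0$ for all $t$. Put
$$a(u)=J(i,u)/\tilde\pi(u),\qquad b(v)=J(v,j),\qquad L(t)=\ln\frac{\mathrm e\,\tilde\pi(j)}{J(i,j)}.$$
Differentiating the inverse gives
$$\frac{d}{dt}J(i,j)=\sum_z\sum_{u,v}\big(m_z\rho_z(u)\sigma_z(v)-\mu_z(u,v)\big)\,a(u)\,b(v).$$
For each $z$, the matrix in parentheses has zero row and column sums. We may therefore subtract $\rho_z[a]$ from $a$ and $\sigma_z[b]$ from $b$, which yields
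$$\Big|\frac{d}{dt}J(i,j)\Big|\le3\eta\sum_zm_z\,\mathrm{dev}_{\rho_z}(a)\,\mathrm{dev}_{\sigma_z}(b). \tag{6}$$

Apply Lemma 10 to $P\ge\frac12\sum_zT'_z$. Since $J(j,j)\le\tilde\pi(j)$,
$$\sum_zm_z\,\rho_z[a]\,\frac{\mathrm{dev}_{\sigma_z}(b)^2}{\sigma_z[b]}\le4J(i,j)L(t).$$
The reversed matrix $P^*(v,u)=\tilde\pi(u)P(u,v)/\tilde\pi(v)$ also has row sums less than 1. The inverse of $I-P^*$ is $J^*(v,u)=\tilde\pi(u)J(u,v)/\tilde\pi(v)$. Apply Lemma 10 to $P^*$, with $i$ and $j$ exchanged. Since $J(i,i)\le\tilde\pi(i)$,
$$\sum_zm_z\,\sigma_z[b]\,\frac{\mathrm{dev}_{\rho_z}(a)^2}{\rho_z[a]}\le4J(i,j)L(t).$$

By Cauchy–Schwarz, the right side of (6) is at most $12\eta J(i,j)L(t)$. That is, $|L'(t)|\le12\eta L(t)$, and so $L(1)/L(0)\in[\mathrm e^{-12\eta},\mathrm e^{12\eta}]$.

If $\tilde\Gamma(i,j)\ge\xi\tilde\pi(j)$, then $L(0)\le\ln(\mathrm e/\xi)$. Hence $|L(1)-L(0)|\le\varepsilon/4$, and the relative error is at most $\varepsilon$. Otherwise $L(1)\ge\ln(\mathrm e/\xi)-\varepsilon/4$, and both entries are at most $2\xi\tilde\pi(j)$. ∎

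*Proof of Theorem 3.* Put $\xi=\delta/(6k)$ and $\delta'=\xi/(4k^3)$, and take $\eta$ as in Lemma 11. Let $T_{\rm long}$ be the part of $T$ due to walks of length at least two between distinct nodes.

*Factoring.* For each set $A\times B$ of Lemma 9, discard the rows or columns on which $\kappa=0$, since $T$ vanishes there. Form a network on $(V\setminus S)\cup A\cup B$. It has the edges inside $V\setminus S$, from $A$ to $V\setminus S$, and from $V\setminus S$ to $B$, with weights $\lambda w$. Its rooted density is at most $d$.

Because $\kappa$ depends on only one coordinate, we can rescale the edges at the terminals so that
$$F(u,v)=\pi(u)T_{\rm long}(u,v)/\kappa(u,v)\le1.$$
Apply Theorem 4 with parameters $\eta$ and $\delta'$, undo the scaling, and sum over all sets. We obtain a factorization $\hat T=\sum_zx_zy_z^{\mathsf T}\le T_{\rm long}$, from which we omit zero terms. It satisfies $\hat T\ge(1-\eta)T_{\rm long}$ at every entry with $\pi(u)T_{\rm long}(u,v)\ge\delta'\kappa(u,v)$. Its size is
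$$O\!\left(d^2k\log^2k\cdot\eta^{-4}\log^9\frac{k}{\eta\delta'}\right)=O\!\left(\frac{d^2k}{\varepsilon^4}\log^{15}\frac k{\varepsilon\delta}\right).$$

*Rounding.* On the support of $\hat T$, let $\theta=\min\{T_{\rm long}/\hat T,\ 1/(1-\eta)\}$ entrywise. Put $T_z(u,v)=x_z(u)y_z(v)\theta(u,v)$ there, and zero elsewhere. The remainder $\Delta=T_{\rm long}-\sum_zT_z$ is nonnegative and satisfies $\pi(u)\Delta(u,v)\le\delta'\kappa(u,v)$.

Move $\Delta$ to the diagonal as in Lemma 8. This gives $\tilde T=T_0+\sum_zT_z$, where the off-diagonal entries of $T_0$ come from single edges of $G$ inside $S$. Then form $T'$ as in Lemma 11. Lemma 8 gives $\tilde\pi\le2\pi$, and the two lemmas together give
$$|\Gamma'(i,j)-\Gamma(i,j)|\le\varepsilon\Gamma(i,j)+6\xi\pi(j)\le\varepsilon\Gamma(i,j)+\delta\,\Gamma(j,j). \tag{7}$$

*The graph.* Let $H$ have the nodes $S$, one node for each index $z$, and an absorbing sink. For $u,v\in S$, set
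$$w_H(u,v)=\frac{T_0(u,v)}\lambda,\qquad w_H(u,z)=\frac1{\lambda^2}\sum_{v'}T_z(u,v'),\qquad w_H(z,v)=\sigma_z(v).$$

We check that the weights leaving $u\in S$ sum to at most 1. Let $\omega=\sum_{v\in S}w(u,v)$. In row $u$ of $T$, the walks of length one have total weight $\lambda\omega$, and this is divided by $\lambda$. The longer walks have total weight at most $\lambda^2(1-\omega)$, and each part of it is divided by $\lambda$ or $\lambda^2$. So the sum is at most 1, and we send the remaining weight to the sink.

The node-removal matrix of $H$ on $S$ is exactly $T'$, so (2) and (7) give (1). The number of edges of $H$ is at most the size of $\hat T$ plus $O(dk)$. ∎

Given an upper bound on $d$, the proof is a randomized algorithm. It needs only matrix inversions, comparisons, and sampling from the transition law in Lemma 7. In exact real arithmetic it uses a number of operations polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. We do not claim a near-linear running time.

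### 5.3. Global PageRank and graph classes

Vattani et al. also recover PageRank for personalization vectors that are not supported on $S$. Their idea carries over to our graph.

**Corollary 12.** *Let $H$ be the graph of Theorem 3. For every personalization vector $r$ on $V$ there is one, $r'$, on $S\cup\{\mathrm{sink}\}$ such that*
$$|p^H_{r'}(j)-p^G_r(j)|\le\varepsilon p^G_r(j)+\delta p^G_j(j)\qquad\text{for all }j\in S.$$
*For $\delta=\varepsilon/n$, the global PageRank of every node of $S$ is preserved in this way within a factor $1\pm2\varepsilon$.*

*Proof.* Let $r'(i)$ be the weight of the walks that start according to $r$ and end on first reaching $S$, at $i$. Put the remaining mass on the sink. Then $p^G_r(j)=\sum_{i\in S}r'(i)p_i^G(j)$, and we average (1). For uniform $r$ we have $p^G_r(j)\ge p^G_j(j)/n$. ∎

Theorems 1 and 3, with the bound of Kostochka and Thomason, leave only two possibilities for a class of graphs.

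**Corollary 13.** *Let $\mathcal C$ be a class of undirected graphs. Let $m(k)$ be the number of edges needed for a $(1/4,1/(8k))$-preserver of $k$ nodes, in the worst case over members of $\mathcal C$, node sets, directed weights (self-loops allowed) and restart probabilities. If $\mathcal C$ excludes some minor, then $m(k)=O(k\log^{15}k)$. Otherwise $m(k)=\Omega(k^2/\log k)$.*

In the second case, the exact construction of Vattani et al. is optimal up to a logarithmic factor, even against approximate graphs with auxiliary nodes.

## Conclusions

In the worst case over weights and restart probabilities, a graph class has PPV-preserving samples of near-linear size, in the sense of Corollary 13, exactly when it excludes a minor. The upper bound uses only the density of minors rooted at the sample, and needs no embedding or structure theorem.

The result is theoretical. Its logarithmic factors are large, and it gives no saving on graphs with very dense rooted minors. The preserver is in general neither a subgraph nor a minor of $G$. It remains open whether it can be chosen to be a minor, and whether the factor $d^2$ can be lowered to $d$.
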